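# Stochastic Unrelated Machine Scheduling with Few Reserved Machines per Job

Claude

*Autonomous unpublished manuscript*

Assigning each stochastic job to one machine in advance can increase the expected total weighted completion time by a factor Θ(Δ), where Δ bounds the squared coefficients of variation. We ask how much of this loss remains if each job may reserve k machines in advance and choose among them adaptively. On identical machines the loss vanishes as k grows. On unrelated machines it does not: for every k there are instances with a loss of Ω(Δ/log Δ), and the constant is independent of k. For Bernoulli-type processing times we prove a matching upper bound once k is large enough in terms of Δ, regardless of the size of the instance. This upper bound, an existence result, extends to distributions that put uniformly little mass on very small positive values.

*Keywords:* stochastic scheduling; unrelated machines; adaptivity gap; machine reservations

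## 1. Introduction.

In the problem $\mathrm R\,||\,\mathbb E[\sum w_jC_j]$, jobs $j$ with weights $w_j>0$ must be processed nonpreemptively on unrelated machines. Job $j$ takes a random time $P_{ij}$ on machine $i$, and different jobs are independent. A scheduling policy knows the distributions and observes the past. We write $\mathrm{OPT}$ for the least expected total weighted completion time of a policy, and Δ for an upper bound on all ratios $\mathrm{Var}[P_{ij}]/\mathbb E[P_{ij}]^2$.

Skutella, Sviridenko, and Uetz [17] proved that a *fixed assignment policy*, which chooses the machine of every job beforehand, achieves $((3+\Delta)/2+\varepsilon)\,\mathrm{OPT}$. They also proved that such policies can lose a factor of almost Δ/2, already on identical machines.

**Reservations.** In their example, jobs wait behind a long job while other machines are idle. This suggests letting each job keep a few alternatives. A *$k$-reservation policy* chooses at most $k$ machines for each job before any job is started. Afterwards it may act as any policy, provided that every job runs on one of its reserved machines. Let $\mathrm{OPT}_k$ be the optimal value in this class. The case $k=1$ is fixed assignment, and reserving all machines gives $\mathrm{OPT}$. Is there a number $k$, possibly depending on Δ, for which $\mathrm{OPT}_k=O(\mathrm{OPT})$ on all instances?

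**Related work.** Performance guarantees linear in Δ go back to Möhring et al. [15]. The online algorithms of Gupta et al. [9] and Jäger [12] for unrelated machines again use fixed assignments and have guarantees $O(\Delta)$. Eberle et al. [7] proved a lower bound of $\Omega(\Delta^{1/4})$ for another restricted class, the index policies. Much recent work on identical machines concerns *Bernoulli-type* processing times, which take at most one nonzero value (Antoniadis et al. [2], Hwang [11]).

The closest model, and the term reservation, are due to Alemán Espinosa et al. [1]. They minimize the expected makespan and choose among the reserved machines after all processing times have been revealed. In their model, two reservations come within a constant factor of the clairvoyant optimum on identical machines, and of the adaptive optimum on related machines. Sagnol and Schmidt genannt Waldschmidt [16] study other restrictions of adaptivity for the makespan. We know of no earlier work on $k\ge2$ reservations for total weighted completion time.

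**Our contribution.** We answer the question in the negative. Table 1 lists the results.

**Table 1.** Worst-case ratio $\mathrm{OPT}_k/\mathrm{OPT}$ for $\Delta\ge2$. All implied constants are absolute.

| Machines | Processing times | $k$ | Ratio | Reference |
|---|---|---|---|---|
| Identical or unrelated | Arbitrary | $1$ | $\Theta(\Delta)$ | [17] |
| Identical | Arbitrary | $k\ge2$ | $1+O(\Delta\sqrt{\log k/k})$ | Theorem 1 |
| Unrelated | Bernoulli-type | $k\ge k(\Delta)$ | $O(\Delta/\log\Delta)$ | Theorem 2 |
| Unrelated | Bernoulli-type | Every $k$ | $\Omega(\Delta/\log\Delta)$ | Theorem 3 |

Thus identical and unrelated machines behave alike for $k=1$ but very differently for large $k$. Theorem 2 also covers arbitrarily scaled copies of any finite family of distributions, with $k$ depending on the family.

We treat identical machines in §3. In §4 we prove a lemma on online matching in sparse subgraphs, and in §5 we use it to turn an arbitrary policy into a $k$-reservation policy. The lower bound is proved in §6, which can be read independently.

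**Parallel to matching sparsification.** Choosing reservations resembles choosing a sparse subgraph that contains a large matching in most scenarios. This is possible almost without loss when edges appear independently (Behnezhad et al. [3]), whereas large induced matchings are an obstacle under correlation (Goel et al. [8]). Our jobs are independent, but a policy creates correlation through its own decisions. The lower bound forces every good policy to do so. It uses the induced matchings of a hypercube together with the long code and its Fourier analysis [4, 10].

## 2. Notation and preliminaries.

Let $p_{ij}=\mathbb E[P_{ij}]$ and $\Gamma=1+\Delta$, so that $\mathbb E[P_{ij}^2]\le\Gamma p_{ij}^2$. Policies may be randomized. As in the example of [17], a job of length zero is seen to finish at once, and its machine can be reused at the same instant. A job with $p_{ij}=0$ for some $i$ can be run first at no cost, so we assume $p_{ij}>0$ throughout.

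For a given policy, let $X_{ij}$ indicate that $j$ runs on $i$, let $S_j$ be its start time, and put $Y_j=S_j+\sum_iX_{ij}p_{ij}$. The processing time of a job is independent of everything known when it starts. In particular, $\mathbb E[Y_j]=\mathbb E[C_j]$.

**Lemma 1.** *Select some of the jobs started on machine $i$ by time $T$, deciding about each job when it starts. Then*
$$\mathbb E\Big[\sum_{j\text{ selected}}\min\{p_{ij},T/\Gamma\}\Big]\le 3T\,\Pr[\text{some job is selected}].$$

*Proof.* For $a\in[0,1]$ we have $\min\{P,T\}\ge aP-a^2P^2/(4T)$. Taking $a=\min\{1,T/(\Gamma p_{ij})\}$ gives $\mathbb E\min\{P_{ij},T\}\ge\frac34\min\{p_{ij},T/\Gamma\}$. The values $\min\{P_{ij},T\}$ of the selected jobs sum to at most $2T$. □

The WSEPT rule sequences jobs by nonincreasing $w_j/p_{ij}$. Its expected cost for a job set $A$ on machine $i$ is at most
$$\Phi_i(A):=\sum_{j,l\in A}\min\{w_jp_{il},w_lp_{ij}\}=\int_0^\infty\Big(\sum_{j\in A:\,w_j\ge\theta p_{ij}}p_{ij}\Big)^2d\theta .$$
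The integral shows that $\Phi_i(A\cup B)\le2\Phi_i(A)+2\Phi_i(B)$. The next lemma adapts the inequalities of [15].

**Lemma 2.** *For every fixed job set $J'$,*
$$\mathbb E\,\Phi_i(\{j\in J':X_{ij}=1\})\le4\Gamma\sum_{j\in J'}w_j\,\mathbb E[X_{ij}Y_j].$$

*Proof.* Fix θ, and let all sums range over $j\in J'$ with $w_j\ge\theta p_{ij}$. Put $A=\sum X_{ij}P_{ij}$, $\bar A=\sum X_{ij}p_{ij}$, and $v=\Gamma\sum\mathbb E[X_{ij}]p_{ij}^2$. The terms of $A-\bar A$ are martingale differences in order of start, so $\mathbb E(A-\bar A)^2\le v$. Also $A^2\le\sum X_{ij}(P_{ij}^2+2P_{ij}S_j)$. Hence
$$\mathbb E\bar A^2\le 2\,\mathbb EA^2+2v\le4v+4\sum p_{ij}\mathbb E[X_{ij}S_j]\le4\Gamma\sum p_{ij}\mathbb E[X_{ij}Y_j].$$
Integrate over θ. □

**Lemma 3.** *Suppose that a policy starts some jobs of mean at most $T$ on one machine during a fixed interval of length $2T$. Let ζ be their remaining processing time at the end of the interval. Every event $\mathcal E$ that is determined by then satisfies $\mathbb E[\zeta\,1_{\mathcal E}]\le2\Gamma T\Pr[\mathcal E]+T$.*

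*Proof.* Consider such a job, of mean $p$, started $u$ time units before the end. Let $\pi=\Pr[P>u]$, $r=\mathbb E[P\,1_{P>u}]$, and $\mu=\mathbb E\min\{P,u\}$. Then $r\le p\sqrt{\Gamma\pi}\le\Gamma T\pi+p/4$ and $p\le r+\mu$, so $r\le\frac43\Gamma T\pi+\mu/3$.

Given the history, the expectation of ζ is therefore at most $\frac43\Gamma T+\xi$, where $\xi=\mu/(3\pi)$ for the job still running and $\xi=0$ if there is none. Each job is still running with probability π. Thus $\mathbb E\xi$ is at most a third of the expected busy time in the interval, which is at most $2T$. □

## 3. Identical machines.

**Theorem 1.** *On identical machines, $\mathrm{OPT}_k\le\big(1+O(\Gamma\sqrt{\log k/k})\big)\mathrm{OPT}$ for all $k\ge2$.*

*Proof.* Let $\varepsilon=c\sqrt{\log k/k}$ for a large constant $c$. We may assume that there are $m>k$ machines, and by [17] that $\varepsilon\le1/4$. Fix any policy Π. Divide the machines into groups of sizes between $k/3$ and $k$. In a group of size $s$, call $\lceil\varepsilon s\rceil$ machines *spare* and the others *regular*.

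Independently, each job $j$ draws:

- a group, with probability proportional to its size, and a uniformly random spare machine in it;
- a time $t_j$ distributed as $S_j$ under Π;
- an offset $r_j$ with density $\Pr[P_j>r]/p_j$.

The job reserves its group. Following [17], put $z_j=t_j+r_j$. At time $t_j$ the job tosses a coin that shows heads with probability $3\varepsilon$. On tails it takes a free regular machine of its group, if there is one. In all other cases it is *diverted*: it joins a first-in-first-out queue at its spare machine at time $z_j$. We may regard the processing time of a diverted job as a fresh sample.

For every $t$ we have $\sum_l\Pr[t_l\le t<t_l+P_l]\le m$. The demand for regular machines in a group at time $t$ is thus a sum of independent indicators with mean at most $(1-3\varepsilon)s$. By the Chernoff bound, a job finds no free regular machine with probability at most $\varepsilon^2$, even given its own draws and those of one other job. So, given the draws of $j$ and $l$ but not their coins, $j$ is diverted with probability at most $4\varepsilon$, and both are diverted with probability at most $11\varepsilon^2$.

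The sum $\sum_lp_l\Pr[z_l\le z]$ is the expected work done by Π up to time $z$, and hence at most $mz$. A job draws a given spare machine with probability at most $1/(\varepsilon m)$. Diversion therefore contributes at most $15\varepsilon\,\mathbb E[z_j]$ to the expected start time of $j$. Finally, $\mathbb E[z_j]=\mathbb E[S_j]+\mathbb E[P_j^2]/(2p_j)\le\Gamma\,\mathbb E[C_j]$, where $S_j$ and $C_j$ refer to Π. □

## 4. Following a matching with few edges.

Let $H$ be a bipartite graph on $N$ vertices, whose two sides we call jobs and *slots*. A *run* is a sequence $(j_1,b_1),(j_2,b_2),\dots$ of disjoint edges. A *dispatcher* with *support* $H'\subseteq H$ is a deterministic online rule. After reading $(j_s,b_s)$, it may match $b_s$ along an edge of $H'$ to a job among $j_1,\dots,j_s$ that it has not yet used. Its output is a run in $H'$. Its *loss* is the number of slots of the input that it leaves unmatched.

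**Lemma 4.** *For every $\varepsilon>0$ there is a $k$ with the following property. For every $H$ and every distribution on runs there is a set of at most $e^{\varepsilon N}$ dispatchers such that every job has degree at most $k$ in each support, and the expected loss of the best dispatcher for the run is at most $\varepsilon N$.*

We need two auxiliary lemmas. The first applies the fingerprint method of Kleitman and Winston [13] to orders. Given a map $t$ from the vertices to $[-\infty,\infty]$, call an edge $(j,b)$ *forward* if $t(j)\le t(b)$.

**Lemma 5.** *Let $H$ have maximum degree at most $d\ge1$, and let $\theta\ge1$. There is a family of at most $(9\theta d^4)^{N/\theta}$ subgraphs, each with at most $\theta N$ edges, such that the following holds for every $t$. If each job has at most $D$ forward edges, and $M$ is a matching of forward edges, then some member contains all but $DN/\theta$ edges of $M$.*

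*Proof.* Scan the jobs by nondecreasing $t$. If a job has more than θ unmarked neighbors, call it a *leader* and mark all its neighbors. There are at most $N/\theta$ leaders. For each job, take the first moment at which it has at most θ unmarked neighbors, and keep the edges to these neighbors.

If a forward edge $(j,b)$ is not kept, then $b$ was marked by a leader $l$ with $t(l)\le t(j)\le t(b)$. The edge $(l,b)$ is then forward, so there are at most $DN/\theta$ such slots $b$.

The kept edges are determined by the set of leaders and the relative order of leaders at distance at most four. There are at most $(e\theta)^{N/\theta}$ possible sets of leaders. The relative orders form an acyclic orientation of a graph of maximum degree at most $2d^4$. An acyclic orientation is determined by its outdegrees, so there are at most $(3d^4)^{N/\theta}$ of them. □

The second lemma reduces the number of edges. It estimates dual prices from a sample, as in [6], and rounds online in the manner of [5].

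**Lemma 6.** *Let $h$ be a sufficiently large integer, and let $H$ have at most $h^{12}N$ edges. For every distribution on runs there are at most $e^{N/h}$ dispatchers, with supports of at most $5h^{11}N$ edges, such that the best one for the run has expected loss $O(N/h)$.*

*Proof.* Put $\varepsilon=1/h$ and $\eta=\varepsilon^5$. If $N\le h^{11}$, the dispatcher that copies the run suffices. Otherwise, delete all edges at vertices of degree above $h^{13}$, and ignore these edges in the run. This loses at most $2\varepsilon N$ slots. Fix a run with edge set $M$, and let $t(j_s)=t(b_s)=s$.

*Step 1: Edges to be copied.* We construct an edge set $C$, initially empty. Let $U$ consist of the forward edges of $H$ between vertices covered by $M\setminus C$. Let $y$ maximize $\sum_e(y_e-y_e^2/(2\eta))$ over the fractional matchings in $U$. The optimality conditions give prices $u_j,v_b\in[0,1]$ with
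$$y_{jb}=\eta\,(1-u_j-v_b)^+\qquad\text{for }(j,b)\in U,$$
such that $y$ sums to one at each vertex of positive price. Consequently
$$\|y\|_1\ge\sum y_{jb}(u_j+v_b)=\sum u_j+\sum v_b.$$
Call an edge of $M\setminus C$ *cheap* if $u_j+v_b\le1-2\varepsilon$. If at most $\varepsilon N$ edges are cheap, we stop, and then
$$\|y\|_1\ge|M\setminus C|-3\varepsilon N.\tag{1}$$

Otherwise, for some $a\in\{\varepsilon,2\varepsilon,\dots,1\}$, at least $\varepsilon^2N$ cheap edges have $u_j\in[a-\varepsilon,a]$. They join $A=\{j:u_j\le a\}$ to $B=\{b:v_b\le1-a-\varepsilon\}$. Every edge of $U$ between $A$ and $B$ has $y_{jb}\ge\varepsilon\eta$, so a job has at most $h^6$ such edges. Apply Lemma 5 with $\theta=h^9$, replacing $t$ by $+\infty$ on jobs outside $A$ and by $-\infty$ on slots outside $B$. Add the resulting subgraph to $C$ and repeat.

Each round removes at least $\varepsilon^2N/2$ edges from $M\setminus C$, so there are at most $h^2$ rounds. The final set has $|C|\le h^{11}N$. Over all runs, it takes at most $\exp(O(Nh^{-7}\log h))$ values. Our dispatcher is told $C$ and copies the edges of $M\cap C$. For now it may use random choices.

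*Step 2: Recovering $y$ online.* Make each slot a *landmark* independently with probability $\varepsilon^2$. For each landmark $b$, the dispatcher is told whether $M\setminus C$ covers it. If so, it is also told $v_b$, rounded up to a multiple of $h^{-14}$.

The price $u_j$ is the least $u\ge0$ for which
$$f_j(u):=\sum_{b:(j,b)\in U}\eta(1-u-v_b)^+\le1.$$
When $j$ arrives, the dispatcher knows its landmark neighbors in $U$: they are its covered landmark neighbors in $H$ that have not appeared earlier. It estimates $f_j$ by summing over them, using the rounded prices and multiplying by $h^2$. Let $\tilde u_j$ be the least $u\ge0$ at which the estimate is at most one.

For fixed $u$, the estimate is a sum of independent terms in $[0,\varepsilon^3]$, with mean within ε of $f_j(u)$. Apply the Chernoff bound at the point where $f_j=1+3\varepsilon$, if there is one, and at the least $u\ge0$ where $f_j\le1-3\varepsilon$. By monotonicity, $|f_j(\tilde u_j)-f_j(u_j)|\le3\varepsilon$ with probability $1-e^{-\Omega(h)}$. Since $f_j\le h^8$, the vector $y'_{jb}=\eta(1-\tilde u_j-v_b)^+$ on $U$ satisfies $\mathbb E\|y'-y\|_1=O(\varepsilon N)$.

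When a slot $b$ arrives, all its neighbors in $U$ are known. The dispatcher takes the least $\tilde v_b\ge0$ for which the values $y''_{jb}=\eta(1-\tilde u_j-\tilde v_b)^+$ sum to at most one. From $y'$ to $y''$, all entries at $b$ move in the same direction. If they decrease, then $\tilde v_b>0$ and their new sum is one. If they increase, then $v_b>0$ and $y$ sums to one at $b$. In both cases their sum moves toward that of $y$ without passing it. Therefore $\|y''-y'\|_1\le\|y'-y\|_1$.

*Step 3: Sparsifying.* Put each edge in a set $H'$ independently with probability ε. Multiply $y''$ by $h$ on $H'$ and set it to zero elsewhere. All entries are now at most $\varepsilon^4$. Given $y''$, the sum at each vertex keeps its mean and has variance at most $\varepsilon^4$ times that mean. So the vertex sums differ from those of $y$ by $O(\varepsilon N)$ in expected total.

As the entries arrive, reduce them just enough to keep slot sums at most $1$ and job sums at most $1-\varepsilon$. By (1), the resulting vector $z$ has $\mathbb E\|z\|_1\ge|M\setminus C|-O(\varepsilon N)$.

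*Step 4: Rounding.* We use dependent rounding [18]. For any numbers $q_j\in[0,1]$ with sum $Q$, it gives a random set of size $\lfloor Q\rfloor$ or $\lceil Q\rceil$ that contains each $j$ with probability $q_j$ and misses any two elements $j\ne l$ with probability at most $(1-q_j)(1-q_l)$.

When $b$ arrives, let $r_j=1-\sum_{b'\text{ earlier}}z_{jb'}\ge\varepsilon$ and $q_j=z_{jb}/r_j$. Draw such a set from the unmarked jobs, mark all its members, and match $b$ to one of them if the set is nonempty.

Condition on $z$. By induction, $j$ is unmarked with probability $r_j$, and $j,l$ are both unmarked with probability at most $r_jr_l$. The sum $Q$ over the unmarked jobs thus has mean $\sum_jz_{jb}\le1$ and variance at most $\sum_jz_{jb}^2/r_j\le\varepsilon^3$. So $b$ is matched with probability $\mathbb E\min\{1,Q\}\ge\sum_jz_{jb}-\varepsilon^{3/2}$. The expected loss is $O(\varepsilon N)$.

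By Markov's inequality, we can fix all random choices so that three things hold: the loss averaged over the runs is $O(\varepsilon N)$, there are at most $4\varepsilon^2N$ landmarks, and $|H'|\le4h^{11}N$. The information given to the dispatcher then takes at most $\exp(O(\varepsilon^2N\log h))\le e^{N/h}$ values. Each value defines a deterministic dispatcher with support $C\cup H'$. □

*Proof of Lemma 4.* Start with a power of two $h\ge N$. Apply Lemma 6 repeatedly, halving $h$ each time, down to a large constant $h_0$. This is possible because $5h^{11}\le(h/2)^{12}$. In each step we work in the support of a dispatcher from the previous step, with the distribution of its output given that it was chosen.

A composition of dispatchers is a dispatcher. We obtain at most $e^{2N/h_0}$ dispatchers, with expected loss $O(N/h_0)$ and supports of at most $h_0^{12}N$ edges. Discarding the jobs of degree above $k=h_0^{13}$ loses at most $N/h_0$ further slots. □

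## 5. Turning a policy into a reservation policy.

**Theorem 2.** *For every $\Delta\ge2$ there is a $\delta>0$ such that, for every $\rho\in(0,1]$, some $k=k(\Delta,\rho)$ has the following property. Every instance with squared coefficients of variation at most Δ and*
$$\Pr[0<P_{ij}<\rho\,p_{ij}]\le\delta\qquad\text{for all }i,j\tag{2}$$
*satisfies $\mathrm{OPT}_k\le O(\Delta/\log\Delta)\,\mathrm{OPT}$. The implied constant is absolute.*

Bernoulli-type processing times satisfy (2) with $\rho=1$. Scaled copies of finitely many distributions satisfy it with a common $\rho>0$.

By [17] we may assume that $R:=\Gamma^{1/4}\ge4$. Fix a policy Π of finite cost, to which $X_{ij}$, $S_j$, and $Y_j$ now refer, and put $c_j=\mathbb E[Y_j]$. Our policy handles jobs with similar $c_j$ together. It simulates Π and lets a dispatcher replace the simulated jobs by similar real ones.

**Classes.** Choose $\theta\in[0,1)$ uniformly. For each $\sigma\in R^{\theta+\mathbb Z}$, let $T=R\sigma$ and define the class $J_\sigma=\{j:\sigma\le c_j<T\}$. For a fixed job $j$, the value $\ln\sigma$ of its class is uniform between $\ln(c_j/R)$ and $\ln c_j$. Put
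$$V_i(t)=\sum_lp_{il}\Pr[X_{il}=1,\ Y_l\le t].$$
Lemma 1 gives $V_i(t)\le3\Gamma t$. For the class of a fixed job $j$, it also gives
$$\mathbb E_\theta\frac{V_i(2\sigma)}{\Gamma\sigma}\le\frac1{\Gamma\ln R}\sum_l\Pr[X_{il}=1,\ S_l\le2c_j]\min\Big\{2,\frac{Rp_{il}}{c_j}\Big\}\le\frac6{\ln R}.\tag{3}$$
The first step integrates $p_{il}\sigma^{-2}$ over $\sigma\ge\max\{p_{il}/2,c_j/R\}$. The second uses $\min\{2,Rp/c_j\}\le(\Gamma/c_j)\min\{p,2c_j/\Gamma\}$.

**Easy jobs.** Fix a class. For $j\in J_\sigma$ let $x_{ij}=\Pr[X_{ij}=1,\ Y_j\le T]$, and let $W_i=\sum_{j\in J_\sigma}w_jx_{ij}$. Then $\sum_iW_i\le w(J_\sigma)$, the total weight of the class.

Call a pair $(i,j)$ *easy* if $p_{ij}\le T/\Gamma$ or $w_j>W_i$. On each machine, $\sum x_{ij}p_{ij}\le4T$ over the easy pairs. Indeed, Lemma 1 bounds pairs of the first kind by $3T$, and pairs of the second kind have $\sum x_{ij}\le1$.

A job is *easy* if its values $x_{ij}$ over easy pairs sum to at least $R^{-2}$. It is assigned independently to one machine, with probabilities proportional to these values. The expected load from the easy jobs of the class is at most $4R^3\sigma$ per machine.

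Every other job independently draws a *fallback machine* $\varphi(j)$ with
$$\Pr[\varphi(j)=i]=\Pr[X_{ij}=1\mid Y_j\le2c_j]\le2\Pr[X_{ij}=1,\ Y_j\le2c_j].$$

**Blocks.** Cut $(0,\infty)$ into intervals whose endpoints have ratio $\Gamma^{2\Gamma}$. For each interval, form a *block* from the non-easy jobs of the class with $w_j$ in the interval and the machines with $W_i$ in it.

A *core pair* $(i,j)$ lies in one block and satisfies $T/\Gamma<p_{ij}\le T$ and $W_i/\Gamma^2\le w_j\le W_i$. Among the starts of Π on machine $i$ that use a core pair and have $Y_j\le T$, call the first $L=\lceil\Gamma^3\rceil$ *core starts*.

We can choose the intervals so that the expected weight of the non-easy jobs without a core start is at most
$$\sum_{j\in J_\sigma}w_j\Pr[Y_j>T]+O(R^{-2})\,w(J_\sigma).\tag{4}$$
To see this, consider the four ways in which a start with $Y_j\le T$ can fail to be a core start.

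- The pair is easy. For a non-easy job this has probability below $R^{-2}$.
- The pair is not easy and $w_j<W_i/\Gamma^2$. By Lemma 1, machine $i$ sees in expectation at most $3\Gamma$ starts with $p_{ij}>T/\Gamma$ by time $T$. This case thus contributes at most $3W_i/\Gamma$ on machine $i$.
- The values $w_j$ and $W_i$ are within a factor $\Gamma^2$ but lie in different intervals. Under a random shift of the intervals this has probability at most $1/\Gamma$. We fix a shift that is at least as good as the average.
- The start is not among the first $L$. Such starts occur on $i$ with probability at most $3\Gamma/L$. By Lemma 1 their expected number is at most $9\Gamma^2/L$, and each has weight at most $W_i$.

**Slots.** Fix a block with $n'$ jobs and $m'$ machines, and put $g=\rho T/\Gamma$. For a core pair let $\hat D=\lceil P_{ij}/g\rceil$. Let $D=\hat D$ if $P_{ij}\ge g$, and $D=0$ otherwise. For $0\le r\le\lceil2\Gamma/\rho\rceil$ define
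$$h_r=\Pr[D=r\mid D\ge r],\qquad\hat h_r=\Pr[\hat D=r\mid\hat D\ge r],$$
with value zero if the condition has probability zero. These numbers agree for $r\ge2$. For $r\le1$ they differ by at most $\Gamma\delta$, by (2) and because $\Pr[P_{ij}>0]\ge1/\Gamma$.

The *type* of the pair consists of $\lfloor\log_2w_j\rfloor$, $\lfloor\log_2p_{ij}\rfloor$, and all values $\lfloor h_r/\gamma\rfloor$. The parameter $\gamma>0$ is chosen below. A slot is a triple of a machine $i$, a position in $\{1,\dots,L\}$, and a type. It is adjacent to the jobs $j$ for which $(i,j)$ is a core pair of that type. The number $N$ of vertices is at most $n'+m'$ times a function of $\Gamma,\rho,\gamma$.

The core starts of Π form a random run in this graph. Apply Lemma 4, with ε also chosen below, and let $Z$ be the best dispatcher for the run.

**Simulation.** An execution of Π up to time $T$ can be generated by successive random draws. First draw the internal randomness of Π. For a start that is not a core start of the block, draw the processing time at once. For a core start at time $t$, draw the bit "$D=r$" at time $t+rg/2$, for $r=0,1,\dots$, until the answer is yes. Then draw the exact processing time. Since $D=r$ implies $P_{ij}\ge rg/2$, every completion is known in time. At most $\nu=n'(\lceil2\Gamma/\rho\rceil+1)$ bits are drawn.

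Alternatively, we can draw $Z$ first and then make each draw conditionally on $Z$ and the earlier draws. The joint distribution is the same, but a bit now has some conditional probability $h'$ in place of $h_r$. As in Marton's coupling argument [14], the chain rule bounds the expected sum of the relative entropies of these bits by the entropy of $Z$, which is at most $\varepsilon N$. Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E\sum_{\text{bits}}|h'-h_r|\le\sqrt{\nu\varepsilon N}.\tag{5}$$

**The policy.** Draw $Z$ independently for every block at the outset. An easy job reserves its one machine. Any other job reserves $\varphi(j)$ and the machines of its neighbors in the support of $Z$. Each machine treats the classes in increasing order, and it treats class $J_\sigma$ as follows.

1. Process the easy jobs assigned to the machine. The machine is *ready* if it has finished them, and all earlier work, by time $\Gamma\sigma$.
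2. During the window $[\Gamma\sigma,\Gamma\sigma+2T]$, each block simulates Π conditionally on its $Z$. Simulated time $t$ corresponds to real time $\Gamma\sigma+2t$. At each core start, the dispatcher may name a real job for the slot. If the machine is not ready, that job is *queued* there. If it is ready, the job is started, unless the machine has had a *disagreement* in this window, as defined below.
3. Non-easy jobs that were neither started nor queued have *failed* and go to their fallback machines. Once the window has ended and the machine is free, it processes its queued and failed jobs together in WSEPT order.

Suppose that a real job is started for a core start at time $t$. Its bit "$\hat D=r$" is observed at real time $\Gamma\sigma+2t+rg$, exactly when the simulated bit is due. We draw the simulated bit with its prescribed probability $h'$, maximally coupled with the observed bit. A *disagreement* occurs if the two differ, and we then stop coupling on that machine. Since the two pairs have the same type, a disagreement has probability at most $|h'-h_r|+\gamma+\Gamma\delta\,1_{r\le1}$.

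Until a disagreement occurs, each real job finishes no later than its simulated counterpart, so the machine is free for the next one. The policy is therefore feasible and nonanticipatory. Every simulated draw has its prescribed conditional distribution, whether or not it is coupled. Hence the simulated execution is distributed as Π and is independent of the work in Step 1 and in earlier classes.

*Proof of Theorem 2.* A disagreement makes at most $L$ jobs fail. By (5), the expected number of failed jobs in a block that have a core start is at most
$$\varepsilon N+L\big(\sqrt{\nu\varepsilon N}+\gamma\nu+2\Gamma\delta n'\big).$$
Choose δ in terms of Γ, and then γ and ε in terms of Γ and ρ, so that this is at most $(n'+m')\Gamma^{-2\Gamma-1}$. This determines $k$. All values $w_j$ and $W_i$ in a block are within a factor $\Gamma^{2\Gamma}$. Over all blocks, these jobs thus have expected weight at most $2w(J_\sigma)/\Gamma$. So the expected weight $f_\sigma$ of all failed jobs of the class also obeys the bound (4).

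Let $K_i$ be the total processing time on $i$ of earlier classes and of the easy jobs of this class. In expectation, easy jobs contribute at most $8R^3\sigma$, jobs named by dispatchers at most $2V_i(\sigma)$, and failed jobs at most $2V_i(2\sigma)$. Hence
$$\mathbb EK_i\le8R^3\sigma+4V_i(2\sigma)=O(\Gamma\sigma).$$
The preceding window ends by time $\Gamma\sigma/2$, so Step 1 ends by time $\Gamma\sigma/2+K_i$. By Markov's inequality, machine $i$ is not ready with probability
$$b_i(\sigma)\le\frac{16}R+\frac{8V_i(2\sigma)}{\Gamma\sigma}.\tag{6}$$

The jobs processed in Steps 1 and 2 cost $O(\Gamma\sigma)\,w(J_\sigma)$ in expectation. Step 3 begins on machine $i$ by time $\Gamma\sigma+2T+K_i+\zeta_i$, where $\zeta_i$ is the processing time left over from Step 2. Both the named jobs and the fallback machines of the class are independent of $K_i$. So the first three terms cost another $O(\Gamma\sigma)\,w(J_\sigma)$. If $\zeta_i>0$, then $i$ is ready and has no queued jobs. The fallback machines are independent of Step 2, so Lemma 3 bounds the cost of the terms $\zeta_i$ by $2\Gamma Tf_\sigma+Tw(J_\sigma)$.

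The remaining cost of Step 3 on machine $i$ is at most $2\Phi_i(\text{failed jobs on }i)+2\Phi_i(\text{queued jobs on }i)$. For the failed jobs we use $\Phi_i(A)\le w(A)\sum_{l\in A}p_{il}$. By the independence of the fallback machines, their expected contribution over all machines is at most
$$2f_\sigma\big(2T+2\max_iV_i(2T)\big)=O(\Gamma Tf_\sigma).$$
A queued job has weight and mean within a factor two of the simulated job it replaces. Readiness is independent of the simulation, so Lemma 2 bounds the expected contribution of the queued jobs on $i$ by $32\Gamma\,b_i(\sigma)\sum_{j\in J_\sigma}w_j\mathbb E[X_{ij}Y_j]$.

We now apply (4). With σ and $T$ referring to the class of $j$, the total expected cost is
$$O(\Gamma)\sum_jw_j\Big(\sigma+T\Pr[Y_j>T]+\sum_ib_i(\sigma)\,\mathbb E[X_{ij}Y_j]\Big).$$
Finally, average over θ. We have $\mathbb E_\theta\sigma\le c_j/\ln R$ and
$$\mathbb E_\theta\big[T\Pr[Y_j>T]\big]\le\frac1{\ln R}\int_0^\infty\Pr[Y_j>t]\,dt=\frac{c_j}{\ln R}.$$
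By (3) and (6), $\mathbb E_\theta b_i(\sigma)=O(1/\ln R)$. The cost is therefore $O(\Gamma/\log\Gamma)\sum_jw_jc_j$. □

## 6. Tightness of the performance bound.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $\Delta\ge2$ and all $k\ge1$, some instance with Bernoulli-type processing times and squared coefficients of variation at most Δ satisfies*
$$\mathrm{OPT}_k\ge c\,\frac{\Delta}{\log\Delta}\,\mathrm{OPT}.$$

The instance has two parts. A gadget with $O(\log\Delta)$ levels forces a cheap policy to block many machines almost immediately. Short test jobs then force the blocked machines to follow a direction of a hypercube that cannot be predicted. Further jobs have to move in that direction, and few of them will have reserved it.

Let ε be a small absolute constant and $F=\lceil\varepsilon^{-2}\rceil$. Constants implied by $O(\cdot)$ in this section do not depend on ε. Put
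$$q=\frac1{\lfloor\Delta\rfloor+1},\qquad\Lambda=\lceil2\log_2(1/q)\rceil,\qquad\tau=2^{-\Lambda-1}\le q^2,\qquad\kappa=1-(1-q)^{1/q}.$$
We may assume that Δ is so large that $Fq\le1$. Then $0.63\le\kappa\le0.66$.

We write $\mathrm{Ber}(\pi,\ell)$ for a processing time that equals ℓ with probability π and is zero otherwise. In the first case the job is *long*. We only use $\pi\ge q$, so the squared coefficient of variation $1/\pi-1$ is at most Δ. Each job is *listed* on certain machines and takes deterministic time $1$ on all others. We also add one spare machine per job, on which no job is listed.

We use the following martingale fact. Select some starts, deciding about each when it occurs. If $A$ is the number of long jobs among them and $\bar A$ is the sum of their probabilities of being long, then
$$\mathbb EA=\mathbb E\bar A,\qquad\mathbb E(A-\bar A)^2\le\mathbb EA.\tag{7}$$

**The gadget.** Given a set $U$ of machines and $\beta\in(0,1)$, we add the following machines, arranged in levels.

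- For $u\in U$, the pool $A_0^u=\{u\}$ has level $0$.
- For $1\le h\le\Lambda$, level $h$ has a private pool $A_h^u$ of $F^h$ machines for each $u$, and one shared pool $E_h$ of $\lceil2F^{h/2}|U|\rceil$ machines.
- Level $\Lambda+1$ is one shared pool $E_{\Lambda+1}$ of $\lceil(1-\beta+\varepsilon)F^{\Lambda+1}|U|\rceil$ machines.

Put $E_0=A^u_{\Lambda+1}=\emptyset$. For $u\in U$ and $0\le h\le\Lambda$, add a group $G_h^u$ of $F^h/q$ jobs. Each has *volume* $qF^{-h}$, so the group has volume one. The weight of such a job is $2^h/|U|$ times its volume. It is listed on $A_h^u\cup E_h$ with time $\mathrm{Ber}(q,2^{-h})$, and on $A_{h+1}^u\cup E_{h+1}$ with time $\mathrm{Ber}(Fq,2^{-h-1})$. Thus, on any machine of level $h$, a listed gadget job is long with probability $F^h$ times its volume.

Call $u\in U$ *blocked* if a long job of $G_0^u$ is started on it before time τ.

**Lemma 7.** *Let $U'\subseteq U$ satisfy $\kappa|U'|=\beta|U|$. With probability tending to one as $|U|\to\infty$, a policy can start all gadget jobs on listed machines at time zero in such a way that it does not use $U\setminus U'$, and $u\in U'$ is blocked exactly if some job of $G_0^u$ is long on $u$. The jobs so started have expected cost $O(Fq\Lambda)$.*

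*Proof.* On each $u\in U'$, run jobs of $G_0^u$ until one is long or none is left. Let $a_u$ be the volume started, so that $\mathbb Ea_u=\kappa$ by (7). Put $a_u=0$ outside $U'$. From every group $G_h^u$, send volume $a_u$ to level $h$ and the rest to level $h+1$. On each level, use the shared pool only when the private pool has no free machine.

Let $1\le h\le\Lambda$. Given $a_u$, the number of long jobs that the groups of $u$ send to level $h$ has mean $F^h$ and variance at most $F^h$. Its expected excess over $|A_h^u|$ is thus at most $F^{h/2}$. The expected total number of long jobs on the last level is $(1-\beta)F^{\Lambda+1}|U|$. Different $u$ are independent, so by the law of large numbers no shared pool fills up, with probability tending to one.

The groups with index $h$ have total weight $2^h$, and their listed means are at most $Fq2^{-h}$. This gives the cost bound. □

**Lemma 8.** *If a policy has expected cost at most ε, then the expected number of blocked machines in $U$ is at least $(\beta-O(\sqrt\varepsilon))|U|$.*

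*Proof.* Call a job of $G_h^u$ *punctual* if it starts on a listed machine before time $2^{-h-1}$. Any other gadget job costs at least its volume divided by $2|U|$. So the expected unpunctual volume is at most $2\varepsilon|U|$.

Punctual jobs on level $h$ start before time $2^{-h}$, so each machine receives at most one long punctual job. By (7), the punctual volume on $r$ machines of level $h$ has mean at most $rF^{-h}$, and its expected excess over $rF^{-h}$ is at most $\sqrt r\,F^{-h}$. This has three consequences, all in expectation:

- The pools $E_1,\dots,E_\Lambda$ receive punctual volume $O(\varepsilon|U|)$ in total.
- The pool $E_{\Lambda+1}$ receives punctual volume at most $(1-\beta+2\varepsilon)|U|$.
- The amounts by which the punctual volumes on the private pools of levels $1,\dots,\Lambda$ exceed one sum to $O(\varepsilon|U|)$.

Let $a_u$ be the punctual volume of $G_\Lambda^u$ on $A_\Lambda^u$. It is determined before time τ, and the bounds above give
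$$\sum_u\mathbb Ea_u\ge(\beta-O(\varepsilon))|U|.\tag{8}$$
Let $s_u$ be the punctual volume of $G_0^u$ started on $u$ before time τ, and let $s_u'$ be the punctual volume of $G_0^u$ started there later. The groups $G_0^u,\dots,G_{\Lambda-1}^u$ have total volume Λ, and there are Λ private pools besides $\{u\}$. Counting volume gives
$$a_u\le s_u+s_u'+e_u.$$
Here $e_u\ge0$ collects the unpunctual volume of these groups, their punctual volume in shared pools, and the excesses of the private pools. Thus $\sum_u\mathbb Ee_u=O(\varepsilon|U|)$.

Condition on the history before time τ. This fixes $z_u=(a_u-s_u)^+\le1$. Suppose that $z_u\ge2q$. The event $s'_u>z_u/2$ requires that the next $\lfloor z_u/(2q)\rfloor$ jobs of $G_0^u$ started on $u$ all have length zero. Its probability is at most $e^{-z_u/4}\le1-z_u/8$. Outside this event, $e_u\ge z_u/2$. It follows that $\mathbb Ez_u^2\le16\,\mathbb Ee_u+4q^2$.

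By Cauchy–Schwarz, $\sum_u\mathbb Ez_u=O(\sqrt\varepsilon\,|U|)$. With (8), this yields $\sum_u\mathbb Es_u\ge(\beta-O(\sqrt\varepsilon))|U|$. By (7), $\mathbb Es_u$ is the probability that $u$ is blocked. □

**The instance.** Choose $d$ large in terms of $k$, Δ, and ε, and then choose $N$ much larger. Let $\mathcal K$ be the family of subsets of $\{1,\dots,d\}$ of size at most $0.7d$. These sets index the coordinates of the cube $\{0,1\}^{\mathcal K}$. Let $\mathcal K_s=\{\omega\in\mathcal K:s\in\omega\}$. Two points of the cube are *$s$-opposite* if they differ in every coordinate in $\mathcal K_s$. The instance has four components.

- *Sources.* There are machines $1,\dots,d$, with a gadget attached for $\beta=\kappa$.
- *Cube.* Each point $y$ of the cube has a pool of $N$ machines. A second gadget is attached to the union of these pools, with $\beta=\kappa/2$.
- *Flexible jobs.* Each point $x$ has $\lfloor(1-\kappa/2-\varepsilon)N/q\rfloor$ jobs. They are listed, with time $\mathrm{Ber}(q,1)$, on the pools of $x$ and of its neighbors in the cube. All flexible jobs have equal weights, summing to one.
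- *Test jobs.* There is one job for each source $s$, each ordered $s$-opposite pair $(y,y')$, and each choice of one machine from the pool of $y$ and one from the pool of $y'$. It is listed on these two machines and on $s$. On a machine where $r$ test jobs are listed, each takes deterministic time $q/r$. All test jobs have equal weights, summing to one.

Let $B$ be the set of sources $s$ for which some job of $G_0^s$ is long on $s$. This set does not depend on the policy, and it contains each source independently with probability κ.

*Proof of Theorem 3.* We first bound $\mathrm{OPT}$. Apply Lemma 7 to the sources, with $U'=U$. This reveals $B$, and $B\in\mathcal K$ with probability tending to one. Next apply Lemma 7 to the cube, where $U'$ consists of the pools with $y_B=1$.

A test job with $s\notin B$ runs on $s$. If $s\in B$, one of its two points has coordinate $B$ equal to zero, and it runs on its machine in that unused pool. All test jobs finish by time $q$.

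At time $q$, pair the points of the cube along direction $B$. Run the flexible jobs of each pair on free machines of its two pools. The blocked machines and the long flexible jobs of a pair number at most $(2-2\varepsilon)N$ in expectation. So with probability tending to one, no pair runs out of machines.

If any step fails, put all remaining jobs on spare machines, where they finish by time $2$. The total weight is $O(2^\Lambda)$, so failures contribute at most $q$ when $d$ and $N$ are large. Hence
$$\mathrm{OPT}=O(Fq\Lambda)=O(F\log\Delta/\Delta).$$

It remains to show that $\mathrm{OPT}_k\ge\varepsilon$. Suppose that a $k$-reservation policy has cost at most ε. By averaging, we may take its reservations to be deterministic. Let $B'\subseteq B$ be the set of blocked sources. Let $f(y)$ be the fraction of blocked machines in the pool of $y$, and put $g=\min\{f/\kappa,1\}$. We write $\operatorname{avg}$ for the average over the cube.

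The number $Nf(y)$ is bounded by a binomial variable with parameters $N$ and κ. Thus $\mathbb E(f(y)-\kappa)^+\le N^{-1/2}$, and Lemma 8 gives
$$\mathbb E|B\setminus B'|=O(\sqrt\varepsilon\,d),\qquad\mathbb E\operatorname{avg}g\ge\tfrac12-O(\sqrt\varepsilon).\tag{9}$$

Define the random set of directions
$$\mathcal W=\{\omega\in\mathcal K:|\omega\cap B|>0.8\kappa d\}.$$
For fixed ω, the size $|\omega\cap B|$ has mean at most $0.7\kappa d$. By Hoeffding's inequality, $\Pr[\omega\in\mathcal W]\le\varepsilon/k$ for large $d$. Divide the cube into subcubes by fixing the coordinates in $\mathcal W$, and let $\bar g(y)$ be the average of $g$ over the subcube containing $y$.

*The flexible jobs make $\bar g$ nearly constant.* Call a flexible job of $x$ *exceptional* if it is not started on a listed machine before time $1$, or if it has reserved a machine of a neighbor of $x$ in a direction from $\mathcal W$. By the cost bound and the choice of $d$, the expected fraction of exceptional jobs is at most $2\varepsilon$. Every other flexible job starts before time $1$ within its own subcube.

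Let $\ell(y)$ be $q/N$ times the number of flexible jobs started before time $1$ on listed machines of pool $y$. At most $N(1-f(y))$ of these jobs are long, because a machine can start only one job of length $1$ before time $1$. By (7),
$$\mathbb E\big(\ell(y)+f(y)-1\big)^+\le N^{-1/2}.$$
On each subcube, the average of ℓ is at least $1-\kappa/2-2\varepsilon$ minus the fraction of its flexible jobs that are exceptional. Since $g\le f/\kappa$, it follows that $\mathbb E\operatorname{avg}(\bar g-\frac12)^+=O(\varepsilon)$. Together with (9), this shows that
$$D:=\operatorname{avg}\big|\bar g-\tfrac12\big|\quad\text{satisfies}\quad\mathbb ED=O(\sqrt\varepsilon).\tag{10}$$

*Then many test jobs are late.* Let $\hat g(\mathcal T)$, for $\mathcal T\subseteq\mathcal K$, be the Fourier coefficients of $g$. Let $t_s$ be the average of $g(y)g(y')$ over the $s$-opposite pairs. In a random such pair, the coordinates in $\mathcal K_s$ are complementary and the others are independent. Therefore
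$$t_s=\sum_{\mathcal T\subseteq\mathcal K_s}(-1)^{|\mathcal T|}\,\hat g(\mathcal T)^2.$$
Since $0\le g\le1$, Parseval's identity gives
$$\hat g(\emptyset)^2\ge\tfrac14-D,\qquad\sum_{\emptyset\ne\mathcal T\subseteq\mathcal W}\hat g(\mathcal T)^2=\operatorname{Var}\bar g\le D,\qquad\sum_{\mathcal T\ne\emptyset}\hat g(\mathcal T)^2\le\tfrac14.$$
A set $\mathcal T\not\subseteq\mathcal W$ contains some $\omega\notin\mathcal W$, and $\mathcal T\subseteq\mathcal K_s$ requires $s\in\omega$. So $\mathcal T$ appears in $t_s$ for at most $0.8\kappa d$ sources $s\in B$. Consequently
$$\sum_{s\in B}t_s\ge\frac{|B|}4-2dD-0.2\kappa d.$$
We have $\mathbb E|B|=\kappa d$ and $t_s\le1$. By (9) and (10),
$$\mathbb E\,\frac1d\sum_{s\in B'}t_s\ge0.05\kappa-O(\sqrt\varepsilon).$$
As $f\ge\kappa g$, the expected fraction of test jobs whose three listed machines are all blocked is at least $0.05\kappa^3-O(\sqrt\varepsilon)$.

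Such a job either finishes by time τ on a listed machine, or finishes no earlier than time $1$. By time τ, a machine can finish at most a fraction $\tau/q\le q$ of the test jobs listed on it. At most a fraction $3q$ of all test jobs finish this early. The expected cost is thus at least $0.0125-O(\sqrt\varepsilon)$, which exceeds ε when ε is small enough. This contradiction completes the proof. □

## 7. Concluding remarks.

For Bernoulli-type processing times, Theorems 2 and 3 show that the worst-case ratio $\mathrm{OPT}_k/\mathrm{OPT}$ on unrelated machines is $\Theta(\Delta/\log\Delta)$ for every $k\ge k(\Delta,1)$. For unrestricted distributions, the ratio lies between $\Omega(\Delta/\log\Delta)$ and $(3+\Delta)/2$ for every $k$. We do not know whether condition (2) can be dropped.

Our upper bounds start from a given policy, and we make no claim about computing them efficiently. We have not tried to minimize $k(\Delta,\rho)$ or the size of the instances in §6. The lower bound needs no complexity assumption and applies to policies with unlimited computation.
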